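\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{example}[lemma]{Example}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{remark}[lemma]{Remark}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{\LARGE \bf Nonlinear networks with prescribed input-output Hamiltonian subnetworks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Input-output Hamiltonian systems with dissipation (IOHD systems) are closed under positive feedback and symmetric network interconnection. Van der Schaft proved a converse for minimal linear systems and asked for a nonlinear extension. In this paper it is determined exactly which families of subnetworks of a nonlinear network can be the globally IOHD ones: these are the families closed under disjoint unions. Every such family is realized by real-analytic single-input single-output systems that are controllable and observable as nonlinear systems (their linearizations at the origin are not). Furthermore, all IOHD subnetworks have proper positive definite Hamiltonians, while the others admit no continuously differentiable Hamiltonian at all. In particular, a network can be IOHD although no proper subnetwork is, and it can fail to be IOHD although the removal of any one vertex makes it so. As in the original definition, the skew-symmetric structure matrix is not required to satisfy the Jacobi identity.
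\end{abstract}

\section{IOHD systems and their subnetworks}

Consider a smooth nonlinear system
\begin{equation}\label{sys}
\dot x = f(x)+g(x)u, \quad y=C(x), \qquad u,y\in\mathbb{R}^m,
\end{equation}
on a Euclidean state space. Write $\nabla C$ for the matrix whose columns are the gradients of the components of $C$. The following class was introduced in \cite{cdc2011} as a nonlinear extension of the negative imaginary systems of \cite{lanzon}.

\begin{definition}\label{def}
The system \eqref{sys} is an {\it input-output Hamiltonian system with dissipation} (IOHD system) if there are a smooth function $H$ and smooth matrices $J(x)=-J^T(x)$ and $R(x)=R^T(x)\geq0$ such that for all $x,u$
\begin{equation}\label{iohd}
f+gu=(J-R)(\nabla H-\nabla C\,u).
\end{equation}
\end{definition}

\smallskip

Two consequences of \eqref{iohd} do not involve $J$ and $R$:
\begin{gather}
(\nabla H-\nabla C\,u)^T(f+gu)\leq 0, \label{diss}\\
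\nabla H=\nabla C\,u \;\Longrightarrow\; f+gu=0. \label{crit}
\end{gather}
The first reads $\dot H\leq u^T\dot y$. This is the dissipation inequality of counter-clockwise, or nonlinear negative imaginary, systems \cite{angeli,ghallab}. Any $C^1$ solution $H$ of \eqref{diss} will be called a {\it storage function}.

Now attach systems $\Sigma_1,\ldots,\Sigma_N$ of the form \eqref{sys}, with the same $m$, to the vertices of a graph with symmetric weighted adjacency matrix $\A$. For nonempty $V\subseteq\{1,\ldots,N\}$ the {\it subnetwork} $\Sigma_V$ is defined by
\[
u_i=\sum_{j\in V}\A_{ij}y_j+e_i,\quad i\in V,
\]
with inputs $e_i$ and outputs $y_i$, $i\in V$. Stacking the variables and writing $\A_V$ for the principal submatrix, we have
\begin{equation}\label{shift}
\nabla H-\nabla C\,u=\nabla\big(H-\tfrac12C^T\A_VC\big)-\nabla C\,e .
\end{equation}
Hence the solvability of \eqref{iohd}, or of \eqref{diss}--\eqref{crit}, for $\Sigma_V$ does not depend on $\A$. Taking $\A=0$ and adding Hamiltonians gives the composition result of \cite{cdc2011,source}: {\it if $V$ and $V'$ are disjoint and $\Sigma_V,\Sigma_{V'}$ are IOHD, then so is $\Sigma_{V\cup V'}$}.

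In \cite[Section III]{source} a converse was proved for linear systems: both components of a minimal IOHD positive feedback interconnection are IOHD. The nonlinear case was left there as an open problem. The analogous converse for passivity does hold for nonlinear systems, both in state space \cite{kerber} and for input-output maps \cite{khong}. Likewise, \eqref{diss} passes to a subnetwork if the other vertices can be frozen at an equilibrium. (The converse theorems of \cite{khongzhao} address a different question, namely robust stability of linear systems.) The difficulty is the passage from a storage function to $J$ and $R$. This was studied for a {\it given} function in \cite{mqr,karsai}, whereas a counterexample has to exclude {\it every} storage function.

The main result is that, for nonlinear systems, composition is the only relation between the IOHD properties of the subnetworks. A system is called {\it minimal} if, using piecewise continuous inputs, every state can be steered to every other state, and any two states can be distinguished from the output.

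\begin{proposition}\label{main}
Let $\A$ be a symmetric $N\times N$ matrix, and $\F$ a family of nonempty subsets of $\{1,\ldots,N\}$. There exist systems $\Sigma_1,\ldots,\Sigma_N$ with
\[
\F=\{V\mid \Sigma_V \mbox{ is IOHD}\}
\]
if and only if $\F$ is closed under disjoint unions. In that case the $\Sigma_i$ can be taken real-analytic, with $m=1$, and such that:
\begin{itemize}
\item[(a)] Every $\Sigma_i$ is minimal and has a proper positive definite storage function.
\item[(b)] For $V\in\F$ the Hamiltonian of $\Sigma_V$ can be taken to dominate a positive definite quadratic form, and to vanish at the origin, which is its only critical point.
\item[(c)] For $V\notin\F$ no $C^1$ function satisfies both \eqref{diss} and \eqref{crit} for $\Sigma_V$.
\end{itemize}
\end{proposition}

\smallskip

Note that (c) also excludes indefinite Hamiltonians, as well as matrices $J,R$ that are discontinuous or depend on the input. The choice $\F=\{\{1,\ldots,N\}\}$ answers the question of \cite{source} in the negative, already for $N=2$.

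\begin{corollary}
On any graph with $N\geq2$ vertices there is a network of minimal analytic systems that is IOHD with a proper positive definite Hamiltonian, while none of its proper subnetworks is IOHD.
\end{corollary}

\begin{example}
For $N\geq3$ no two sets of size $N-1$ are disjoint, so they form an admissible family. The resulting network is not IOHD, but becomes IOHD when any one vertex is removed. Thus the composition result does not extend to overlapping subnetworks. By another choice of $\F$, a subnetwork is IOHD precisely when its graph has a perfect matching.
\end{example}

\smallskip

Necessity in Proposition \ref{main} is the composition result. From now on $\F$ is a fixed family closed under disjoint unions. The systems are constructed in Section II, and (a), (b), (c) are proved in Sections III, IV, V.

\section{Construction of the vertex systems}

Each vertex will have a position $q$, a momentum $p$, and a number of internal harmonic oscillators. The storage functions of a subnetwork will be fixed up to a function $K$ of the oscillators. Since an excited oscillator keeps moving, \eqref{crit} forbids certain values of $\nabla K$, which we refer to as {\it walls}.

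The walls of a {\it primary} oscillator leave only a folded passage, which no graph over its amplitude can follow. A resonant {\it secondary} oscillator can supply the fold, much as in the classical jump resonance of a softening spring. Further walls prevent certain secondaries from being used together. The existence of a Hamiltonian thereby becomes a combinatorial selection problem.

\subsection{The oscillators}

A {\it clause} is a pair $(i,\tau)$, where $i$ is a vertex and $\tau$ assigns to every $S\in\F$ containing $i$ a vertex $\tau(S)\in S$. (If there is no such $S$, then $\tau$ is the empty map.) For each clause we place one primary oscillator at $i$ and, for each $S\in\F$ containing $i$, one secondary oscillator with {\it label} $S$ at $\tau(S)$. Two secondaries {\it conflict} if they lie at the same vertex, belong to different clauses, and have different labels.

\begin{lemma}\label{select}
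Let $V$ be nonempty. Suppose that in every clause $(i,\tau)$ with $i\in V$ a secondary located in $V$ has been selected, and that no two selected secondaries conflict. Then $V\in\F$.
\end{lemma}
\begin{proof}
Say that a vertex {\it carries} $S$ if a selected secondary at this vertex has label $S$. A vertex carries at most one set, and vertices outside $V$ carry none.

Let $i\in V$. There is a set $S_i\in\F$ containing $i$ that is carried by all its members. Otherwise we could choose, for every $S\in\F$ containing $i$, a vertex $\tau(S)\in S$ not carrying $S$, and the clause $(i,\tau)$ would have no selected secondary. The sets $S_i$ lie in $V$, cover $V$, and coincide whenever they intersect. Hence $V$ is a disjoint union of members of $\F$.
\end{proof}

\smallskip

Number all oscillators by $k=1,\ldots,n$, and put
\[
\delta=\frac1{200},\quad r=\frac{1}{200n},\quad \eta=\frac{r}{10^5n},\quad E=\frac1{n\eta^2}.
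\]
Let $m_k=1$, $E_k=0$ for a primary, and $m_k=n+k$, $E_k=kE$ for a secondary. Note that for a secondary $a$ the number $m_a$ divides no $m_k$ with $k\neq a$. Give the clauses rationally independent positive base frequencies, and let $\omega_k$ be $m_k$ times the base frequency of the clause of $k$. The $\omega_k$ are distinct.

Oscillator $k$ has state $z_k\in\mathbb{C}\cong\mathbb{R}^2$ and radius $\rho_k=|z_k|$. We write $\partial_k=\partial/\partial\re z_k$, $\Omega=\diag(\ii\omega_k)$, and $\langle\cdot,\cdot\rangle$ for the real inner product. The vector $z$ collects the oscillators of the vertex or subnetwork under consideration.

\subsection{The walls}

A wall involves one or two oscillators at the same vertex. It consists of a compact set $W$ of values of their radii, an open neighborhood $U$ of $W$, and a function $h$ of $\sin q$ and these radii.

Every primary $k$ has two {\it fold walls}, $\nu=1,2$, given by
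\begin{equation}\label{fold}
h=(\alpha_\nu+\tfrac12\sin q)\rho_k-\rho_k^2,
\end{equation}
\[
\begin{array}{lll}
\alpha_1=8.5, & W=I_1:=[3,\,9.7], & U=(2,\,9.75),\\
\alpha_2=10.5, & W=I_2:=[9.1,\,16], & U=(9.05,\,17).
\end{array}
\]
Every conflicting pair $a,b$ has a {\it conflict wall}
\begin{equation}\label{conflict}
h=2nE(\rho_a^2+\rho_b^2)\sin q+1200\,r^{-4}\rho_a^2\rho_b^2,
\end{equation}
\[
\begin{array}{rcl}
W&=&\{\rho_a^2+\rho_b^2=r^2,\ \rho_a,\rho_b\geq\eta\},\\[1mm]
U&=&\{r^2/4<\rho_a^2+\rho_b^2<4r^2,\ \rho_a,\rho_b>\eta/2\}.
\end{array}
\]
All walls of a vertex are built into one non-convex kinetic energy $\Theta$.

\begin{lemma}\label{kinetic}
For each vertex there is a real-analytic function $\Theta(q,p,z)$, polynomial in $p$ and depending on $z$ only through the radii, with the following properties. Here $v:=\partial\Theta/\partial p$, and $c_0>0$ is a constant.
\begin{itemize}
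\item[(i)] $\Theta=v=0$ at $p=0$, and $\Theta\geq c_0p^2$. Moreover, $v<0$ for $p<0$, and $\partial v/\partial p\geq c_0$ for $|p|\leq c_0$.
\item[(ii)] If $v=0$ and $p\neq0$, then for some wall of the vertex the radii lie in $U$ and
\begin{equation}\label{close}
|\nabla_z\Theta-\nabla_zh|<\delta .
\end{equation}
\item[(iii)] For each wall there is a continuous function $p(q,z)$, defined whenever its radii lie in $W$, such that $v=0$ and \eqref{close} hold at $p=p(q,z)$.
\item[(iv)] If all nonzero $z_k$ belong to one clause, then $\nabla_{z_a}\Theta=0$ for every secondary $a$.
\end{itemize}
\end{lemma}
\begin{proof}
Put $s_k=\rho_k^2/(1+\rho_k^2)$. We construct $\Theta$ as a polynomial in $p$, $\sin q$ and the $s_k$. The latter variables lie in a compact cube and have bounded gradients, so all estimates are uniform in $(q,z)$.

Number the walls of the vertex by $\ell=1,\ldots,L$. Let $\Pi_\ell$ be the product of the $s_k$ involved in wall $\ell$; it is bounded away from zero on $U_\ell$. By Weierstrass approximation there are polynomials $\gamma_\ell,\tilde h_\ell$ in these $s_k$ and $\sin q$, with $\gamma_\ell+1$ and $\tilde h_\ell$ divisible by $\Pi_\ell$, such that
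\[
\begin{array}{c}
\gamma_\ell>0 \mbox{ on } W_\ell,\qquad \gamma_\ell<0 \mbox{ outside } U_\ell,\\[1mm]
|\nabla_z\tilde h_\ell-\nabla_zh_\ell|<\delta/3 \mbox{ on } U_\ell .
\end{array}
\]
Indeed, for $(\gamma_\ell+1)/\Pi_\ell$ approximate a continuous function equal to $2/\Pi_\ell$ on $W_\ell$ and to $0$ outside $U_\ell$. For $\tilde h_\ell/\Pi_\ell$ approximate $h_\ell/\Pi_\ell$ in the $C^1$ norm on the closure of $U_\ell$. Define
\[
P_\epsilon=p\prod_{\ell=1}^L\big((p-\ell)^2-\epsilon\gamma_\ell\big).
\]
The functionals $\pi\mapsto\int_0^\ell P_0\pi\,dp$, $\ell=1,\ldots,L$, are linearly independent on polynomials $\pi(p)$. Hence there are polynomials $\pi_\ell$ with $\int_0^{\ell'}P_0\pi_\ell\,dp$ equal to $1$ for $\ell'=\ell$ and to $0$ otherwise. With $\mu=\sum_\ell\tilde h_\ell\pi_\ell(p)$ put
\[
v=P_\epsilon\cdot\big(\Lambda+\mu+\mu^2/\Lambda\big),\qquad \Theta=\int_0^pv\,dp ,
\]
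where $\Lambda>0$. The second factor of $v$ is at least $3\Lambda/4$.

For $\epsilon=0$ we have $\nabla_z\Theta(q,\ell,z)=\nabla_z\tilde h_\ell+O(1/\Lambda)$. Fix $\Lambda$ such that this error is below $\delta/3$. Then take $\epsilon>0$ small, with $\epsilon\gamma_\ell\leq1/4$. The real zeros of $v$ are $p=0$ and, where $\gamma_\ell\geq0$, $p=\ell\pm\sqrt{\epsilon\gamma_\ell}$. For small $\epsilon$ continuity now gives (ii) and (iii).

For $p\leq0$ and for $p\geq L+1$ the polynomial $v/p$ has a positive lower bound. On $0\leq p\leq L+1$ the polynomial $\Theta/p^2$ is positive for $\epsilon=0$, and hence for small $\epsilon$. This yields (i).

Finally, a secondary $a$ enters $\Theta$ only through multiples of $s_as_b$, with $b$ in another clause. Under the assumption of (iv) these products vanish together with their gradients.
\end{proof}

\subsection{The systems}

Define the damping functions
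\begin{multline*}
d_k(z_k)=\tfrac92+32n^2(\im z_k)^2\\
+\tfrac12\Big(E_k\re z_k+\sqrt{1+(E_k\re z_k)^2}\Big).
\end{multline*}
They satisfy $d_k\geq4$, and for real $\rho\geq0$
\begin{equation}\label{dreal}
d_k(\rho)\leq5+E_k\rho,\qquad d_k(-\rho)\leq5 .
\end{equation}
Let $\beta_k(q)=\prod_{l}\big((q-l)/(k-l)\big)^2$, where $l$ runs over the other oscillators at the vertex of $k$. These are squares of Lagrange polynomials. Thus $\beta_k(k)=1$, $\beta_k(l)=0$ and $\beta_k(0)>0$, while $\sum_k\beta_k\geq1/n$ at each vertex. Fix $\kappa>\|\A\|$ and put
\[
T=\tfrac12\kappa q^2+\tfrac12|z|^2+\Theta(q,p,z).
\]
The system at the vertex is
\begin{equation}\label{vertex}
\begin{array}{rcl}
\dot q&=&v(q,p,z),\qquad y=q,\\[1mm]
\dot p&=&u-\frac{\partial T}{\partial q}-v\sum_k\beta_k(q)\big(d_k(z_k)+\partial_kT\big),\\[1mm]
\dot z_k&=&\ii\omega_kz_k+\beta_k(q)v^2,
\end{array}
\end{equation}
with $k$ running over its oscillators. When several vertices are involved we write $q_i,p_i,v_i,T_i$. For $N=2$ and $\F=\{\{1,2\}\}$ both systems have dimension $10$.

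\section{Minimality}

Along \eqref{vertex} one computes
\begin{equation}\label{balance}
\dot T=u\dot y-v^2\sum_k\beta_kd_k .
\end{equation}
So $T$ is a storage function, and by Lemma \ref{kinetic}(i) it is proper and positive definite. Also $\dot T\leq uv-4v^2/n\leq nu^2/16$, so solutions exist for all positive time. The next proposition completes the proof of (a).

\begin{proposition}
The system \eqref{vertex} is minimal.
\end{proposition}
\begin{proof}
We first steer any state to the origin. Since $u$ assigns $\dot p$ freely, a short ramp brings $p$ to $0$. By Lemma \ref{kinetic}(i), every sufficiently small smooth pulse $v(t)$ can then be imposed on
\[
\dot q=v,\qquad\dot z=\Omega z+\beta(q)v^2,
\]
with $p=0$ before and after the pulse. The admissible amplitude does not depend on $(q,z)$. A long pulse brings $q$ to $0$.

A real linear functional that is nonnegative on all $e^{-\Omega t}\beta(0)$, $t\geq0$, defines a nonnegative trigonometric polynomial with mean zero, which must vanish. The $\omega_k$ are distinct and positive and $\beta_k(0)\neq0$, so the functional is zero. Hence finitely many of these vectors, at times $t_j$, positively span the $z$-space.

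Take a smooth pulse $b$ with $\int b=0$ and $\int b^2=1$, supported just to the right of $0$. If its support is short enough, the translates $b(t-t_j)$ have disjoint supports, and the vectors
\[
w_j=\int e^{-\Omega t}\beta(0)\,b(t-t_j)^2dt
\]
still positively span. For small $\lambda_j\geq0$ the signal $v=\sum_j\sqrt{\lambda_j}\,b(t-t_j)$ returns $q$ to $0$ at a fixed time $t_*$, and maps $z$ to
\[
e^{\Omega t_*}\Big(z+\sum_j\lambda_jw_j+O(|\lambda|^{3/2})\Big).
\]
The remainder is continuous in $\lambda$ and independent of $z$. The equation $\sum_j\lambda_jw_j=w$ has a continuous nonnegative solution $\lambda(w)=O(|w|)$. By Brouwer's fixed point theorem the increments added to $z$ therefore fill a fixed ball around $0$. Finitely many repetitions bring $z$ to $0$. The same argument in reversed time shows that every state is reachable from the origin.

For observability, take two indistinguishable states and steer one of them to the origin. Since flows are injective, it suffices to show that a state $(\tilde q,\tilde p,\tilde z)$ indistinguishable from the origin equals it. All iterated Lie derivatives of $y=q$ along $f$ and $g=\partial/\partial p$ agree at indistinguishable states \cite{hermann}. Thus $\tilde q=0$, and the polynomials $v(0,\tilde p+s,\tilde z)$ and $v(0,s,0)$ in $s$ coincide. Their smallest real zeros are $-\tilde p$ and $0$, so $\tilde p=0$. At $q=p=0$ one has
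\[
L_gL_fv=-(L_gv)^2\sum_k\beta_k(0)\big(d_k(z_k)+\re z_k\big),
\]
with $L_gv>0$. So the sum takes the same value at $\tilde z$ as at $0$. Applying $u=0$ shows the same for every $e^{\Omega t}\tilde z$, $t\geq0$. However, the mean of $d_k+\re z_k$ over any circle of positive radius around $0$ exceeds $d_k(0)$. Averaging over $t$ gives $\tilde z=0$.
\end{proof}

\section{The subnetworks in $\F$}

Let $V\in\F$. In view of \eqref{shift} we work with $\A=0$, keeping the value of $\kappa$. For $w\in\mathbb{C}$ and $t\geq0$ put
\[
\phi(w)=2-2\cos|w|,\qquad\psi(t)=t+2\sin t .
\]
The gradient $\nabla\phi(w)=2\sin|w|\cdot w/|w|$ is bounded by $2$ and has Lipschitz constant $2$. Choose a smooth $\chi$ with $\chi=0$ on $[0,\frac14]$, $\chi(\rho)=\rho$ for $\rho\geq1$, and $0\leq\chi'\leq2$. Then $\chi(\rho)\leq2\rho^2$. Put $\theta_k(w)=\chi(|w|)(w/|w|)^{m_k}$.

Every clause $(i,\tau)$ with $i\in V$ has exactly one secondary $k$ with label $V$, and it is located in $V$. We pair it with the primary $\bar k$ of that clause, and define
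\[
K_V=\sum_{\rm pairs}\phi\big(\theta_k(z_{\bar k})-z_k\big)+\sum_{\rm unpaired}\tfrac12E_k|z_k|^2 .
\]
The second sum is over the remaining secondaries located in $V$. The candidate Hamiltonian is
\begin{equation}\label{HV}
H=\sum_{i\in V}T_i+K_V .
\end{equation}
It is smooth and invariant under $e^{\Omega t}$. Furthermore,
\begin{equation}\label{budget}
\partial_kK_V\leq d_k(z_k)\quad\mbox{for all $k$ located in $V$}.
\end{equation}
For a secondary the left side is at most $\max(2,E_k\re z_k)$. For a primary $z_k=\rho e^{\ii\varphi}$ we have $|\partial K_V/\partial\rho|\leq4$ and $|\partial K_V/\partial\varphi|\leq4n\chi(\rho)\leq8n\rho^2$. So the left side is at most $4+8n|\im z_k|\leq d_k(z_k)$.

\begin{lemma}\label{nocrit}
For \eqref{HV}, the equations $v_i=0$, $i\in V$, and $\nabla_zH=0$ imply $p=0$ and $z=0$.
\end{lemma}
\begin{proof}
By Lemma \ref{kinetic}(ii), each vertex with $p_i\neq0$ satisfies \eqref{close} for one of its walls, with radii in $U$.

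Suppose this is the conflict wall of $a,b$. Apply
\begin{equation}\label{angular}
\D=\rho_a\frac{\partial}{\partial\rho_b}-\rho_b\frac{\partial}{\partial\rho_a}
\end{equation}
to $H$. This vector field annihilates $\rho_a^2+\rho_b^2$, and on $U$ it has norm below $2r$ and satisfies $|\D h|\leq9600$. Hence
\[
|\D H-(E_b'-E_a')\rho_a\rho_b|\leq9601,
\]
where $E_k'=0$ if $k$ is paired and $E_k'=E_k$ otherwise. At most one of $a,b$ has label $V$, so $|E_b'-E_a'|\geq E$. On $U$ we have $E\rho_a\rho_b\geq Er\eta/8=12500$. Thus $\D H\neq0$, a contradiction.

So only fold walls can occur, and in particular $|\nabla_{z_k}\Theta|<\delta$ for every secondary $k$. Suppose that vertex $i$ is on fold wall $\nu$ of the primary $\bar k$. Write
\[
\begin{array}{ll}
z_{\bar k}=\rho e^{\ii\varphi}, & \sigma=e^{\ii m_k\varphi},\\[1mm]
w=\rho\sigma-z_k, & \alpha=\alpha_\nu+\tfrac12\sin q_i .
\end{array}
\]
Since $\rho>2$, the equations $\nabla_{z_{\bar k}}H=0$ and $\nabla_{z_k}H=0$ give
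\[
|\nabla\phi(w)-(\rho-\alpha)\sigma|<\delta,\qquad|z_k-\nabla\phi(w)|<\delta .
\]
Hence $|w-\alpha\sigma|<2\delta$. The Lipschitz bound on $\nabla\phi$ then yields $|\psi(\alpha)-\rho|<5\delta=0.025$.

For $\nu=1$ we have $\rho<9.75$, while concavity of $\psi$ on $[8,9]$ gives $\psi(\alpha)\geq\min(\psi(8),\psi(9))>9.8$. For $\nu=2$ we have $\rho>9.05$, while convexity on $[10,11]$ gives $\psi(\alpha)\leq\max(\psi(10),\psi(11))<9.01$. Both cases are impossible, so $p=0$.

Now $z$ is a critical point of $\frac12|z|^2+K_V$, and the unpaired secondaries vanish. For a pair put $\rho=|z_{\bar k}|$, $w=\theta_k(z_{\bar k})-z_k$ and $t=|w|$. From $z_k=\nabla\phi(w)$ we get $\theta_k(z_{\bar k})=w+\nabla\phi(w)$. As $\psi(t)>0$ for $t>0$, the vector $w$ is a nonnegative multiple of $\theta_k(z_{\bar k})$, and $\chi(\rho)=\psi(t)$.

If $\rho>0$, the radial equation $\rho+2\chi'(\rho)\sin t=0$ forces $t>\pi$. Then $\psi(t)>1$, so $\rho=\psi(t)$, $\chi'(\rho)=1$ and $t+4\sin t=0$. This fails for $t>4$, and also for $\pi<t\leq4$ because $4|\sin4|<\pi$. Hence $\rho=0$, $t=0$ and $z_k=0$.
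\end{proof}

\begin{proposition}
For $V\in\F$ the subnetwork $\Sigma_V$ is IOHD, and (b) holds.
\end{proposition}
\begin{proof}
Put $\xi=(p,z)$, $X=(0,\Omega z)$ and $Y=\nabla_\xi H$. By invariance $\langle X,Y\rangle=0$. We first construct a smooth skew-symmetric $J_0(q,\xi)$ with $J_0Y=X$.

For $\xi\neq0$, Lemma \ref{nocrit} allows the standard choice $(XY^T-YX^T)/|Y|^2$, cf.\ \cite{mqr}. Near the set $\xi=0$ the maps $\theta_k$ vanish, so $\nabla_{z_k}H=a_kz_k$ with smooth positive functions $a_k$. There we take $\diag(0,\diag(\ii\omega_k/a_k))$, viewed as a real matrix. A partition of unity combines the two choices.

Let $B$ be block-diagonal, with the column $v_i\beta(q_i)$ as the block of vertex $i$. Let $\Delta$ be diagonal with entries
\[
\Delta_i=\sum_{k\ {\rm at}\ i}\beta_k(q_i)(d_k-\partial_kK_V),
\]
which are nonnegative by \eqref{budget}. In the coordinates $(q,p,z)$ define $R=\diag(0,\Delta,0)$ and
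\[
J=\begin{bmatrix}0&I&0\\-I&0&-B^T\\0&B&0\end{bmatrix}+\diag(0,J_0).
\]
Applying $J-R$ to $\nabla H-\nabla C\,u=(\nabla_qH-u,\,v,\,\nabla_zH)$ gives exactly \eqref{vertex}.

By \eqref{shift}, the Hamiltonian for the original $\A$ is $H-\frac12q^T\A_Vq$. It dominates a positive definite quadratic form, because $K_V\geq0$, $\Theta\geq c_0p^2$ and $\kappa>\|\A\|$. At a critical point Lemma \ref{nocrit} gives $\xi=0$, and then $(\kappa I-\A_V)q=0$ gives $q=0$.
\end{proof}

\section{The subnetworks outside $\F$}

Let $V$ be any nonempty set of vertices, and again take $\A=0$. Throughout this section $H$ is a $C^1$ function satisfying \eqref{diss} and \eqref{crit} for $\Sigma_V$, normalized by $H(0)=0$. We show that $V\in\F$, which proves (c). The first step follows the usual derivation of the Hill--Moylan conditions \cite{hill}.

\begin{lemma}\label{storage}
One has $H=\sum_{i\in V}T_i+K(z)$, where $K$ is invariant under $e^{\Omega t}$ and, for $z_k\neq0$,
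\begin{equation}\label{slope}
-5\leq\frac{\partial K}{\partial\rho_k}\leq5+E_k\rho_k .
\end{equation}
\end{lemma}
\begin{proof}
Put $K=H-\sum_iT_i$. By \eqref{diss} and \eqref{balance},
\[
\dot K\leq\sum_iv_i^2\sum_{k\ {\rm at}\ i}\beta_kd_k
\]
for all inputs. The coefficient of $u_i$ on the left is $\partial K/\partial p_i$, which therefore vanishes. What remains is
\[
\langle\nabla_zK,\Omega z\rangle+\sum_i\Big(v_i\frac{\partial K}{\partial q_i}+v_i^2\sum_{k\ {\rm at}\ i}\beta_k(\partial_kK-d_k)\Big)\leq0 .
\]
Taking $p=0$ shows that $K$ is nonincreasing along $e^{\Omega t}$. This flow is recurrent, so $K$ is invariant and the first term is zero.

Next vary one $p_i$ near $0$, so that $v_i$ takes small values of both signs. This gives $\partial K/\partial q_i=0$, and then $\sum_{k\ {\rm at}\ i}\beta_k(q_i)(\partial_kK-d_k)\leq0$ for all $q_i$. The choice $q_i=k$ yields $\partial_kK\leq d_k$. Finally, use the flow to rotate $z_k$ onto the positive or negative real axis, and apply \eqref{dreal}.
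\end{proof}

\smallskip

Choosing $u=\nabla_qH$ in \eqref{crit}, and noting that $\dot z=\Omega z$ when all $v_i$ vanish, we obtain
\begin{equation}\label{forbid}
v_i=0\ \ (i\in V),\quad\nabla_zH=0\quad\Longrightarrow\quad z=0 .
\end{equation}
By Kronecker's theorem, $H$ is invariant under the rotations $z_k\mapsto e^{\ii m_k\varphi}z_k$ of each clause separately. This has three consequences for the oscillators of a clause that are located in $V$.
\begin{itemize}
\item[(S1)] If all of them are zero, then $\nabla_{z_k}H=0$ for all of them.
\item[(S2)] If the only nonzero one is a secondary $a$, then $\nabla_{z_k}H=0$ for the others. Indeed, $\varphi=2\pi/m_a$ fixes the state and multiplies these gradients by $e^{2\pi\ii m_k/m_a}\neq1$.
\item[(S3)] If $\nabla_{z_k}H=0$ for all but one of them, then the derivative of $H$ with respect to the phase of that one vanishes.
\end{itemize}

Let $\mathbf{1}_k$ denote the $k$-th unit vector. A secondary $k$ located in $V$ is called {\it soft} if $K(r\mathbf{1}_k)\leq250$.

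\begin{lemma}\label{soft1}
Two soft secondaries do not conflict.
\end{lemma}
\begin{proof}
Suppose that $a,b$ are soft and conflict at vertex $i$. Parametrize the set $W$ of their wall by $z(t)=r\cos t\,\mathbf{1}_a+r\sin t\,\mathbf{1}_b$, and put
\[
F(t)=K(z(t))+300\sin^22t .
\]
The second term is the last term of \eqref{conflict}. At both ends of the arc, \eqref{slope} gives
\[
F\leq250+5r+5\eta+\tfrac12nE\eta^2+1200\eta^2/r^2<252 .
\]
In the middle, $F(\pi/4)\geq300-10r>299$. Hence there are $t_1<t_2$ with $F'(t_1)>1$ and $F'(t_2)<-1$.

For $(q_i,t)\in[-\frac\pi2,\frac\pi2]\times[t_1,t_2]$ consider the state with $z=z(t)$, with $p_i$ given by Lemma \ref{kinetic}(iii), and with $q_j=p_j=0$ for $j\neq i$. All velocities vanish there. By \eqref{close}, the derivative $\D H$ along \eqref{angular} differs from $F'(t)$ by less than $\delta$. The derivative of $H$ in the direction $z/r$ differs from $4nEr\sin q_i$ by at most
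\[
2(5+nEr)+r+1200/r+\delta<4nEr .
\]
Thus these two continuous functions have opposite signs on the sides $t=t_1,t_2$ and on the sides $q_i=\pm\frac\pi2$, respectively. By the Poincar\'e--Miranda theorem \cite{kulpa} they have a common zero in the rectangle. There both radial derivatives of $H$ vanish. Since $a$ and $b$ belong to different clauses, (S1)--(S3) give $\nabla_zH=0$, contradicting \eqref{forbid}.
\end{proof}

\smallskip

The next proof adapts the deformation argument of the mountain pass theorem \cite{ambrosetti}.

\begin{lemma}\label{soft2}
Every clause $(i,\tau)$ with $i\in V$ has a soft secondary.
\end{lemma}
\begin{proof}
Suppose that such a clause has none. Let $\zeta$ collect its secondaries located in $V$, and let $Z$ be the closed polydisc $|\zeta_k|\leq r$. (If there are no such secondaries, $Z$ is a point and its boundary is empty.) Give the primary a real value $\rho$, and set the oscillators of all other clauses to zero. On $I_\nu\times Z$, $\nu=1,2$, define
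\[
G_\nu(\rho,\zeta)=K(\rho,\zeta)+\tfrac12|\zeta|^2+\alpha_\nu\rho-\tfrac12\rho^2 .
\]
We need three properties of these functions. First, \eqref{slope} and $5nr=1/40$ give
\begin{equation}\label{G1}
G_\nu(\rho,\zeta)\geq G_\nu(\rho,0)-\tfrac1{40}.
\end{equation}
Second,
\begin{equation}\label{G2}
G_\nu(\rho,0)<136,\qquad G_\nu>169\ \mbox{ on } I_\nu\times\partial Z .
\end{equation}
The upper bound follows from $K(\rho,0)\leq5\rho\leq80$. For the lower bound let $|\zeta_k|=r$. When only this oscillator is nonzero, $K>250$ by invariance. Switching on the other secondaries and the primary radially lowers $K$ by at most $\frac1{40}+80$, and $\alpha_\nu\rho-\frac12\rho^2\geq0$.

Third,
\begin{equation}\label{G3}
\nabla_\zeta G_\nu=0\quad\Longrightarrow\quad|\partial G_\nu/\partial\rho|>\tfrac14 .
\end{equation}
To see this, take $p_i$ from Lemma \ref{kinetic}(iii) for fold wall $\nu$ of the primary, and $q_j=p_j=0$ for $j\neq i$. By Lemma \ref{kinetic}(iv), $\nabla_\zeta H=\nabla_\zeta G_\nu$. By \eqref{fold} and \eqref{close},
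\[
\Big|\frac{\partial H}{\partial\rho}-\frac{\partial G_\nu}{\partial\rho}-\tfrac12\sin q_i\Big|<\delta .
\]
If \eqref{G3} failed, the intermediate value theorem would give a $q_i$ with $\partial H/\partial\rho=0$ and $\nabla_\zeta H=0$. Then (S1) and (S3) would give $\nabla_zH=0$, contradicting \eqref{forbid}.

We claim that every maximizer $\rho^*$ of $G_\nu(\cdot,0)$ on $I_\nu$ lies within distance $0.2$ of an endpoint. Suppose not. By \eqref{G3}, at each point of $I_\nu\times Z$ there is a vector whose $\rho$-component has modulus at most $1$, and along which the derivative of $G_\nu$ is below $-\frac14$. A partition of unity yields a smooth vector field with both properties.

Move the segment $|\rho-\rho^*|\leq0.1$, $\zeta=0$, along this field for time $0.1$. It does not reach $\partial Z$ by \eqref{G2}, nor the ends of $I_\nu$, since $|\dot\rho|\leq1$. The resulting curve starts in $\rho\leq\rho^*$ and ends in $\rho\geq\rho^*$. So it contains a point $(\rho^*,\zeta)$, at which
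\[
G_\nu(\rho^*,\zeta)<G_\nu(\rho^*,0)-\tfrac1{40}.
\]
This contradicts \eqref{G1}, and proves the claim.

By \eqref{slope}, the derivative of $G_\nu(\cdot,0)$ differs from $\alpha_\nu-\rho$ by at most $5$. Thus $G_1(\cdot,0)$ is strictly increasing on $[3,3.5]$, and $G_2(\cdot,0)$ is strictly decreasing on $[15.5,16]$. The maximizers therefore satisfy $\rho_1^*\in[9.5,9.7]$ and $\rho_2^*\in[9.1,9.3]$, and both lie in $I_1\cap I_2$. Since $G_2=G_1+2\rho$ there,
\[
G_2(\rho_1^*,0)\geq G_1(\rho_2^*,0)+2\rho_1^*>G_2(\rho_2^*,0),
\]
contradicting the choice of $\rho_2^*$.
\end{proof}

\smallskip

By Lemma \ref{soft2} we may select a soft secondary in every clause $(i,\tau)$ with $i\in V$. By Lemma \ref{soft1} no two of these conflict, so Lemma \ref{select} gives $V\in\F$. This completes the proof of Proposition \ref{main}.

\begin{remark}
The obstruction is global. With $K_V$ replaced by $0$, the matrices of Section IV show that every system \eqref{vertex} is IOHD near the origin. Moreover, the oscillators are driven by $v^2$ and are thus uncontrollable in the linearization at the origin. Nothing is claimed here about systems with a minimal linearization.
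\end{remark}

\section{Conclusions and outlook}

Closure under disjoint unions has been shown to characterize the families of IOHD subnetworks of nonlinear networks. No further restriction is gained from analyticity, nonlinear minimality, scalar ports, or proper positive definite Hamiltonians. For minimal linear interconnections, \cite{source} shows that the structure matrices can always be made block-diagonal. For the systems constructed here, an IOHD structure can belong to the network as a whole without existing on any of its parts, even though every part has a positive definite storage function.

It remains to determine the possible families when $J$ is required to satisfy the Jacobi identity, or when $R=0$. Another question is how fast the state dimension must grow with $N$; no attempt has been made to keep it small.

\end{document}
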